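# Rotating One Tree Is Asymptotically Optimal for Robust Consensus over Circulant Networks with Comparable, Strictly Feasible Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high-dimensional consensus over circulant networks whose edge capacities are just large enough to give each state variable a spanning tree. Yazıcıoğlu and Speranzon proposed using the rotations of a single tree, which has minimum average distance subject to a prescribed number of edges in each class. We ask how much this loses against an arbitrary combination of trees. We consider connected circulant graphs of even degree at least four. The prescribed numbers are assumed to be at least two, to lie within a fixed factor of their mean, and to satisfy the feasibility condition with a fixed margin. The margin is automatic for a prime number of nodes. Under these assumptions, the approximation ratio is bounded independently of size and degree, and it tends to one as the diameter grows. The optimal cost is asymptotically the larger of the unconstrained tree bound and a bound given by explicit linear programs. When the prescribed numbers are as equal as possible, the unconstrained tree bound is itself attained asymptotically.

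## 1 Introduction

The steady state variance of a noisy consensus network is a standard measure of its robustness (e.g., [2]). Yazıcıoğlu and Speranzon [1] considered agents with vector states, connected by edges that carry only a limited number of state variables. At the smallest feasible total capacity, their design problem asks for a packing of spanning trees with small average distances. For circulant graphs they proposed the rotations of one *class-constrained minimum average distance* (cMAD) tree. They noted that this is optimal when that tree is also an unconstrained minimizer (a MAD tree), and they compared the two trees numerically on graphs with at most 35 nodes. Other results control either the edge counts or the distances. Trees with prescribed color counts are characterized in [3,4] without any bound on distances. MAD trees can be approximated in polynomial time when there are no such constraints [5]. In general graphs, short edge-disjoint paths yield low-diameter tree packings, with logarithmic losses in both diameter and congestion [6]. The present problem tolerates no excess congestion, and we are not aware of an earlier approximation guarantee for the rotation algorithm.

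In this paper, we ask whether a designer gains from using many different trees. Our main contributions are as follows. We give a lower bound for all tree packings by projecting the network onto cyclic quotients. We then consider connected circulant graphs of even degree at least four with *admissible* capacities: the class counts are at least two, comparable to their mean, and feasible with a fixed margin (Definition 4.2). For these we show that the cMAD tree meets the lower bound up to a factor $1+\varepsilon$ and an additive constant. The constant depends only on $\varepsilon$ and the admissibility parameter, so the degree may grow with the network (Theorem 4.12). For class counts that differ by at most one, the same guarantee holds against the MAD tree (Corollary 4.13). The main tool extends a small subtree to a shallow spanning tree with exactly the prescribed counts. Two examples show that the MAD bound alone can be far from the optimum, and that rotation is not always exactly optimal.

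## 2 Preliminaries

### 2.1 Notation

We write $[d]=\{1,\dots,d\}$. For $K\subseteq[d]$ and $h\in\mathbb R^d$, let $K^c=[d]\setminus K$ and $h(K)=\sum_{\ell\in K}h_\ell$. For $x\in\mathbb Z_m$, $|x|$ is the least absolute value of a representative. For a graph $X$, $|X|$ is its number of nodes.

### 2.2 Graph Theory Basics

Every third node on a shortest path has a closed neighborhood disjoint from those of the others. Hence, if all closed neighborhoods have at least $b$ nodes and some node is at distance $r$ from $x$, then

$$\text{the ball of radius } r \text{ around } x \text{ has at least } br/3 \text{ nodes.}\tag{1}$$

We use the following case of the matroid intersection theorem [3]; see also [4, Thm. 2.3].

**Theorem 2.1.** *Let the edges of a multigraph be divided into $d$ classes, and let $a\in\mathbb Z_+^d$. There is a spanning tree with at most $a_\ell$ edges of each class $\ell$ if and only if, for every $K\subseteq[d]$, deleting the classes in $K$ leaves at most $1+a(K)$ components.*

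### 2.3 Circulant Graphs

Throughout, $\mathcal G=(\mathbb Z_n,S)$ is a connected circulant graph, where $S=\{\pm s_1,\dots,\pm s_d\}$ has $2d$ distinct nonzero elements and $d\ge2$. *Class* $\ell$ consists of the $n$ edges $\{x,x+s_\ell\}$. The *class vector* $c(X)$ of a subgraph $X$ counts its edges in each class.

Let $D$ be the diameter, let $B(r)$ be the ball of radius $r$ around $0$, and put

$$\nu=n/d .$$

Then $\nu>2$, and (1) gives $D\le 3\nu/2$. For $J\subseteq[d]$, $\mathcal G_J$ is the spanning subgraph formed by the classes in $J$. Its components are the cosets of the subgroup $\Gamma_J$ generated by $\{s_\ell:\ell\in J\}$.

We also use Plünnecke's inequality [7]: if a finite subset $W$ of an abelian group satisfies $|W+W|\le M|W|$, then its $t$-fold sumset has at most $M^t|W|$ elements.

### 2.4 Consensus Networks

On a connected graph with Laplacian $L$, the dynamics $\dot x=-Lx+\xi$ with unit white noise have steady state population variance $\mathcal H^*=\operatorname{tr}(L^+)/(2n)$. The variance is infinite on a disconnected graph. For a tree $T$, it equals the sum of all pairwise distances divided by $2n^2$ (see [1]). If deleting the edge $e$ separates a fraction $w_e$ of the nodes from the root, then

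$$\mathcal H^*(T)=\tfrac12\sum_{e\in T}w_e(1-w_e).\tag{2}$$

The sum $\sum_e w_e$ is the average depth, so $\mathcal H^*(T)$ is at most half the depth of $T$. Let $\mathcal H_{\rm MAD}$ be the minimum of (2) over the spanning trees of $\mathcal G$. By symmetry and the triangle inequality, the average distance from any node of $\mathcal G$ is at least $D/2$. Therefore

$$D/8\le \mathcal H_{\rm MAD}\le D/2.\tag{3}$$

## 3 Problem Formulation

We follow the setting of [1]. Let $h\in\mathbb Z_+^d$ satisfy $h([d])=n-1$, and let $\alpha$ be a positive integer. Each agent has $k=\alpha n$ state variables, and each edge of class $\ell$ has capacity $\alpha h_\ell$. The problem is

$$\mathrm{OPT}=\min\sum_{i=1}^k\mathcal H^*(\mathcal G_i),\tag{4}$$

over spanning subgraphs $\mathcal G_1,\dots,\mathcal G_k$ such that no edge lies in more of them than its capacity.

The total capacity is $k(n-1)$. A solution of finite cost therefore consists of $k$ spanning trees that saturate every edge, and their class vectors have mean $h$.

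Let $\mathcal H_{\rm cMAD}$ be the minimum of (2) over spanning trees with class vector exactly $h$. The *rotation algorithm* [1, Algorithm 1] takes a minimizer and returns $\alpha$ copies of each of its $n$ translates. This solution is feasible and has cost $k\mathcal H_{\rm cMAD}$. Our goal is to compare this cost with $\mathrm{OPT}$.

## 4 Main Results

### 4.1 Feasibility Condition

We first determine when a cMAD tree exists.

**Lemma 4.1.** *A spanning tree with class vector $h$ exists if and only if $h(K)\ge n/|\Gamma_{K^c}|-1$ for all $K\subseteq[d]$.*

*Proof.* Deleting the classes in $K$ leaves $n/|\Gamma_{K^c}|$ components. Apply Theorem 2.1. ∎

This condition is stronger than the one in the existence lemma of [1], which asks only that a generator of $\mathbb Z_n$ have a positive count. For example, $h=(1,7)$ is infeasible on $(\mathbb Z_9,\{\pm1,\pm3\})$. We require the condition to hold with a margin.

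**Definition 4.2.** For $0<\gamma\le1$, the vector $h$ is *$\gamma$-admissible* if $2\le h_\ell\le\nu/\gamma$ for all $\ell$, and

$$h(K)\ge \frac{n}{|\Gamma_{K^c}|}-1+\gamma|K|\nu\qquad\text{for all }\emptyset\ne K\subsetneq[d].\tag{5}$$

It is *balanced* if its entries differ by at most one.

Condition (5) implies $h_\ell\ge\gamma\nu$. If each $s_\ell$ generates $\mathbb Z_n$, in particular if $n$ is prime, it says nothing more.

**Lemma 4.3.** *Every balanced $h$ is $\frac1{15}$-admissible.*

*Proof.* Let $q=\lfloor(n-1)/d\rfloor\ge2$. Since $\nu\le q+1$, we have $\max\{\nu-1,2\nu/3\}\le q\le h_\ell\le2\nu$. For nonempty proper $K$,

$$\frac n{|\Gamma_{K^c}|}\le\frac n{2|K^c|+1}\le\frac{|K|n}{2d-1}.$$

If $d\ge3$, this is at most $3|K|\nu/5$, and $\frac23-\frac35=\frac1{15}$. If $d=2$, then $|K|=1$ and $h(K)\ge\nu-1=(2\nu/3-1)+\nu/3$. ∎

### 4.2 A Lower Bound

Our next result gives a lower bound that takes the capacities into account. Let $\varphi:\mathbb Z_n\to\mathbb Z_m$ be a surjective homomorphism with $m\ge2$ and kernel $F$. Call $\sigma_\ell=|\varphi(s_\ell)|$ the *speed* of class $\ell$, and put $\omega_i=i(m-1-i)/m^2$. For $g\in\mathbb R_+^d$, define

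$$\Lambda_\varphi(g)=\min\Big\{\frac12\sum_{i=1}^{m-1}\omega_i\sum_\ell y_{i\ell}\ :\ y\ge0,\quad \sum_\ell\sigma_\ell y_{i\ell}=1\ \ \forall i,\quad \sum_i y_{i\ell}\le g_\ell\ \ \forall\ell\Big\}.\tag{6}$$

The value is $+\infty$ if the program is infeasible. It is a convex function of $g$.

**Theorem 4.4.** *Every spanning tree $T$ satisfies $\mathcal H^*(T)\ge\Lambda_\varphi(c(T))$. Consequently,*

$$\frac{\mathrm{OPT}}k\ \ge\ \Phi(h):=\max\Big\{\mathcal H_{\rm MAD},\ \max_\varphi\Lambda_\varphi(h)\Big\}.$$

*Proof.* Since $T$ has no cycles, $\varphi$ lifts to a map $\psi:\mathbb Z_n\to\mathbb Z$ that changes by $\pm\sigma_\ell$ along each tree edge of class $\ell$. Let $P(t)$ be the fraction of nodes with $\psi\le t$. Its increments are at most $1/m$. For $1\le i<m$, let $t_i$ be the least integer with $P(t_i)\ge i/m$. Then $P(t_i)<(i+1)/m$, so the $t_i$ are distinct.

Let $E_i$ be the nonempty set of tree edges joining $\{\psi\le t_i\}$ to its complement. Every pair of nodes separated by this cut is separated by an edge of $E_i$. Hence

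$$\sum_{e\in E_i}w_e(1-w_e)\ge P(t_i)(1-P(t_i))\ge\omega_i .$$

Let $\ell(i)$ be a fastest class occurring in $E_i$. Set $y_{i\ell(i)}=1/\sigma_{\ell(i)}$, and set the other entries to zero. An edge of class $\ell$ belongs to at most $\sigma_\ell$ of the sets $E_i$. This shows both that $y$ is feasible for $g=c(T)$ and that

$$2\mathcal H^*(T)\ge\sum_i\frac1{\sigma_{\ell(i)}}\sum_{e\in E_i}w_e(1-w_e)\ge\sum_i\frac{\omega_i}{\sigma_{\ell(i)}}.$$

The second claim follows by convexity, because the class vectors in a solution of (4) have mean $h$. ∎

Program (6) has a simple solution. Identify index $i$ with the interval $[i-1,i]$. A class of positive speed can cover a total length $\sigma_\ell g_\ell$, at cost proportional to $\omega_i/\sigma_\ell$ per unit length. By the rearrangement inequality, it is optimal to use the classes in decreasing order of speed, starting where $\omega_i$ is largest and working outward. In this *greedy solution*, each class occupies at most two subintervals of $[0,m-1]$.

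**Lemma 4.5.** *Let $h$ be $\gamma$-admissible, and let $h^\tau=h-\frac{\tau\gamma\nu}4\mathbf 1$ with $0\le\tau\le1$. Then (6) is feasible for $g=h^\tau$. Its greedy solution has $\sum_{i,\ell}y_{i\ell}=O(\nu)$ and uses $O(1)$ classes, with constants depending only on $\gamma$.*

*Proof.* Note that $h^\tau_\ell\ge3\gamma\nu/4$. Feasibility means $\sum_\ell\sigma_\ell h^\tau_\ell\ge m-1$. Let $K$ be the set of classes of positive speed.

If $K\ne[d]$, then $\Gamma_{K^c}\subseteq F$, and (5) gives $h^\tau(K)\ge m-1$. If $K=[d]$, then $h^\tau(K)\ge n-1-\gamma n/4$, which suffices when $m\le n/2$. When $m=n$ the speeds are distinct, so at least $d-1$ of them exceed one. This adds at least $(d-1)3\gamma\nu/4\ge\gamma n/4$.

We always have $\sum y_{i\ell}<m=n/|F|$, which is $O(\nu)$ if $d\le11/\gamma$ or $|F|\ge d/4$. Otherwise, at most $3d/4$ elements $x$ satisfy $|\varphi(x)|<d/(4|F|)=m/(4\nu)$. Thus at least $d/2$ classes have speed at least $m/(4\nu)$. Together they can cover a length $3\gamma dm/32\ge m$. The greedy solution uses only these classes, so $\sum y_{i\ell}\le4\nu$.

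Finally, every class used, except the last, is exhausted and contributes at least $3\gamma\nu/4$ to this sum. ∎

### 4.3 Extending a Subtree

Before stating the extension theorem, we give a lemma that makes a tree shallow by changing few edges.

**Lemma 4.6.** *Let $Q$ be a multigraph whose nodes are all within distance $\rho\ge1$ of a root. For every spanning tree $T_0$ and integer $R\ge1$, there is a spanning tree of depth at most $4R\rho$ with at most $|Q|/R$ edges outside $T_0$.*

*Proof.* Group the edges of $T_0$ by their depth modulo $R$, and delete the smallest of the $R$ groups. The remaining pieces have diameter at most $2R-2$. Contract the pieces in $Q$, and reconnect them by a breadth-first tree from the piece containing the root. This adds as many edges as were deleted. The resulting depth is at most $(\rho+1)(2R-2)+\rho$. ∎

For a subtree $X$ of $\mathcal G$, let $\mu_K(X)$ be the number of cosets of $\Gamma_{K^c}$ that contain no node of $X$.

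**Theorem 4.7.** *For $0<\gamma\le1$ and $A\ge1$ there is a constant $C(\gamma,A)$ with the following property. Let $2\le h_\ell\le\nu/\gamma$ for all $\ell$. Let $X$ be a subtree with $|X|\le A\nu$, such that every node of $\mathcal G$ is within distance $\rho\ge1$ of $X$. Suppose that $a=h-c(X)$ satisfies*

$$a(K)\ge\mu_K(X)+\gamma|K|\nu\qquad\text{for all }\emptyset\ne K\subsetneq[d].\tag{7}$$

*Then $X$ extends to a spanning tree with class vector $h$ in which every node is within distance $C(\gamma,A)\rho$ of $X$.*

The proof uses two familiar devices. We reserve nodes to correct the counts at the end, as in the absorbing method [8]. We also charge new edges to newly dominated nodes, as in constructions of trees with many leaves [9].

*Proof.* We have $a_\ell\ge\gamma\nu$ and $a([d])=n-|X|$. We first prove the theorem with a constant that also depends on $d$. We then prove it for all $d$ larger than a threshold depending on $\gamma$ and $A$.

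**Bounded degree.** By (7) and Theorem 2.1, applied with $X$ contracted, some extension with class vector $h$ exists. This settles bounded $n$, so assume that $z=\lfloor\gamma n/(5d^3)\rfloor\ge1$.

At least $\gamma n$ nodes lie outside $X$, and $|B(2)|\le5d^2$. We can therefore choose a set $Z$ of $dz$ nodes outside $X$ at pairwise distances at least three. Two neighbors $x+s$ and $x+t$ of $x\in Z$, with $t\ne\pm s$, are joined through $x+s+t\notin Z$. The neighbors $x+s$ and $x-s$ are joined by two such detours through a third neighbor. Hence deleting $Z$ at most doubles distances.

Let $Q$ be $\mathcal G-Z$ with $X$ contracted to a root. For nonempty proper $K$, deleting the classes in $K$ leaves at most

$$1+\mu_K(X)+2d^2z\le1+a(K)-z|K|$$

components of $Q$. Also $a([d])-dz=|Q|-1$. By Theorem 2.1, $Q$ has a spanning tree with class vector $a-z\mathbf 1$.

Apply Lemma 4.6 with $R=\lceil n/z\rceil$, which is bounded in terms of $\gamma$ and $d$. The new tree has depth at most $8R\rho$ and at most $a_\ell$ edges of class $\ell$. Its deficits relative to $a$ sum to $|Z|$. Each node of $Z$ has a neighbor outside $Z$ in every class, so we can attach these nodes as leaves and fill the deficits exactly.

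**Large degree.** Put

$$A_1=A+13,\qquad \kappa=\lceil2A_1/\gamma\rceil,\qquad z=\lfloor\gamma\nu/8\rfloor .$$

We choose an integer $R$, bounded in terms of $\gamma$, such that

$$\text{either}\quad \max\{2R,\ 2\nu/R\}\le z\qquad\text{or}\qquad R>2\nu.\tag{8}$$

If $z\ge2\lceil32/\gamma\rceil$, then $R=\lceil32/\gamma\rceil$ satisfies the first alternative. Otherwise $\nu$ is bounded in terms of $\gamma$, and we use the second.

We enlarge $X$ through connected subgraphs $Y$, and call $h_\ell-c_\ell(Y)$ the *residual* of class $\ell$.

*Step 1: Entering the small cosets.* There is a subgroup $\Gamma$ with $|\Gamma|>d$ such that

$$|J|\ge d-\kappa\quad\Longrightarrow\quad \Gamma\subseteq\Gamma_J\ \text{ or }\ |\Gamma_J|\ge Rd.\tag{9}$$

To find it, start from $I=[d]$. While some $J$ violates (9) for $\Gamma=\Gamma_I$, replace $I$ by $I\cap J$. Each replacement passes to a proper subgroup. After $i\ge1$ replacements,

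$$2(d-i\kappa)\le|\Gamma_I|<Rd/2^{i-1}.$$

For large $d$, the process therefore stops after at most $\lceil\log_2R\rceil$ replacements, with $|\Gamma_I|>d$.

Form $Q$ by contracting each coset of $\Gamma$ and merging the cosets that meet $X$ into a root. Then $|Q|<\nu$. Theorem 2.1 gives a spanning tree of $Q$ with at most $a_\ell-2z$ edges of class $\ell$. Its condition follows from (7) for nonempty proper $K$, and from $a([d])-2zd\ge3\gamma n/4\ge\nu$ for $K=[d]$. By Lemma 4.6 and (8), we can make this tree have depth at most $4R\rho$ using at most $z$ new edges.

Now lift the tree to $\mathcal G$, working outward from the root. Each edge leads from a coset already entered to a new one. Translate it by an element of $\Gamma$ so that it starts at a node already chosen. This preserves its class. We obtain a tree $Y\supseteq X$ that meets every coset of $\Gamma$, has fewer than $\nu$ new edges, and has all residuals at least $z$.

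*Step 2: Approaching every node.* Call a class *open* if its residual is at least $2z+2$, and *closed* otherwise. Let $J$ be the current set of open classes. Let $N_J(Y)$ consist of the nodes of $Y$ and their neighbors in $\mathcal G_J$. We enlarge $Y$ until

$$\text{every node outside }Y\text{ has at least }d\text{ of its }\mathcal G\text{-neighbors in }N_J(Y).\tag{10}$$

We work in rounds, each consisting of the two sweeps below. If a move closes a class, we keep the enlarged $Y$ and start a new round at once.

- *First sweep.* In stages $t=1,\dots,\rho$, examine the nodes whose $\mathcal G$-distance from $Y$ was $t$ at the start of the sweep. Suppose such a node $x$ is currently at $\mathcal G_J$-distance more than $2R$ from $Y$. Take a neighbor $u$ whose initial distance was $t-1$. By induction, a $\mathcal G_J$-path of length at most $2R$ leads to $u$ from a node that was in $Y$ before stage $t$. Add this path and the edge $ux$. We call $ux$ *special*, since its class may be closed.

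- *Second sweep.* All nodes are now within $\mathcal G_J$-distance $2R$ of $Y$. In stages $t=1,\dots,2R$, examine the nodes whose $\mathcal G_J$-distance was $t$ at the start of this sweep. Suppose such a node $x$ currently violates (10). Take a $\mathcal G_J$-neighbor $u$ whose initial distance was $t-1$. If $u$ was in $Y$ before stage $t$, add $ux$. Otherwise, $u$ had at least $d$ neighbors in $N_J(Y)$ before stage $t$. Choose one, $u'$, for which the class of $u'u$ is open and different from that of $ux$. Add $u'u$, $ux$ and, if needed, an open edge joining $u'$ to a node that was in $Y$ before stage $t$.

We claim that $Y$ always has at most $A_1\nu$ nodes and edges, and that at most $\kappa$ classes are closed. A closed class has $c_\ell(Y)\ge h_\ell-2z-1\ge h_\ell/2\ge\gamma\nu/2$, where $h_\ell\ge2$ covers the case $z=0$. So the first claim implies the second. We prove the first by induction on the number of moves, assuming the second before each move so far.

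Consider the first-sweep moves of all rounds so far, and let $J'$ be the open set just before the latest one. Open sets only shrink, so the nodes $x$ of these moves are pairwise more than $2R$ apart in $\mathcal G_{J'}$. If the $\Gamma_{J'}$-coset of the latest $x$ missed $Y$, then $|\Gamma_{J'}|\ge Rd$ by (9). Otherwise that coset contains a node at distance more than $2R$ from $x$. In both cases, (1) shows that balls of radius $R$ in $\mathcal G_{J'}$ have at least $Rd/2$ nodes. Hence there are at most $2\nu/R$ such moves, and they add at most $6\nu$ edges.

Similarly, let $J''$ be the open set just before the latest second-sweep move. At each such move, $x$ has more than $d$ neighbors outside $N_J(Y)\supseteq N_{J''}(Y)$. At least $d-2\kappa\ge d/2$ of them enter $N_{J''}(Y)$. Hence there are at most $2\nu$ such moves, and they add at most $6\nu$ edges. This proves the claim.

By (8), there are at most $z$ special edges in total. Apart from its special edge, a move uses only open classes, each at most $\max\{2,z\}$ times. This leaves at least $z$ in each class so used. No residual can therefore become negative.

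There are at most $\kappa+1$ rounds. Each increases the largest distance from $X$ within $Y$ by at most $(2R+1)\rho+6R$, and the last one establishes (10). Fix the final set $J$. Replace $Y$ by a spanning tree of $Y$ that contains $X$ and preserves distances from $X$. Its residual vector $b\ge0$ satisfies

$$b([d])=n-|Y|,\qquad b_\ell\ge2z+2\ge1+\gamma\nu/8\quad(\ell\in J).$$

*Step 3: Offering each remaining node a choice of parents.* Put $q=\lceil64A_1/\gamma\rceil$. For each node of $N_J(Y)\setminus Y$, fix one open edge to $Y$, called its *link*. A class has at most $2|Y|$ links. Divide them into at most $1+\gamma\nu/32$ blocks of size at most $q$. Independently in each block, select at most one link, each with probability $1/q$. The nodes whose links are selected are *relays*.

Call a node outside $Y$ *deficient* if fewer than $d/(2q)$ of its neighbors are relays or lie in $Y$. By (10), this number is a sum of independent indicators with mean at least $d/q$. By Chernoff's bound, we can fix an outcome with at most $ne^{-d/(8q)}$ deficient nodes. For each deficient node, choose a $\mathcal G_J$-neighbor in $N_J(Y)$ and make it an extra relay, unless it lies in $Y$. For large $d$, the deficient nodes and extra relays together number at most $\gamma\nu/32$.

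Let $U$ be the set of nodes that are neither relays nor in $Y$. Since $d<n/2$, we have $|U|\ge n/3$ for large $d$. Put $\delta=1/(4q)$ and $p=\delta\gamma/128$, and fix $j$ with $(1-p)^{2j}\le p$. Mark each node independently with probability $p$. For $I\subseteq[d]$, let $M_I$ count the unmarked nodes of $U$ that have a marked $\mathcal G_I$-neighbor. Then

$$\mathbb E\,M_I=|U|(1-p)\big(1-(1-p)^{2|I|}\big).$$

Changing one mark changes $M_I$ by at most $2|I|+1$. For $|I|\in\{1,j\}$, the bounded differences inequality [10] shows that $M_I$ falls below its mean by $pn/8$ with probability at most $\exp(-p^2n/(32(2j+1)^2))$. There are at most $d+d^j$ such sets, and $M_I$ increases with $I$. For large $d$ we can thus fix the marks so that

$$M_I\ge pn/8\quad(I\ne\emptyset),\qquad M_I\ge|U|-3pn\quad(|I|\ge j).\tag{11}$$

We permit the following parent edges. A relay uses its link. A node of $U$ may use any edge to $Y$ or to a relay. An unmarked node of $U$ may also use any edge to a marked node. Every choice of permitted edges extends $Y$ to a spanning tree, with all nodes within three steps of $Y$.

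*Step 4: Meeting the counts.* Let $f(K)$ count the nodes outside $Y$ whose permitted edges all have classes in $K$. By Hall's theorem, it suffices to show that $f(K)\le b(K)$ for all $K$. Equality holds for $K=[d]$, so the resulting counts are exactly $b$.

Every node outside $Y$ has a permitted open edge. We may therefore assume that $t=|K\cap J|\ge1$. Relays and deficient nodes contribute at most

$$t(1+\gamma\nu/32)+\gamma\nu/32\le b(K)-t\gamma\nu/16$$

to $f(K)$. Every other node has permitted edges in at least $\delta d$ classes. There are three cases.

- If $|K|<\delta d$, the other nodes contribute nothing.
- If $|K|\ge\delta d$ and $|K^c|\ge j$, they contribute at most $3pn$ by (11). Here $t\ge\delta d/2$, so $t\gamma\nu/16\ge4pn$.
- If $1\le|K^c|<j$, then (11) gives $f(K)\le n-|Y|-pn/8\le n-|Y|-j\nu/\gamma\le b(K)$ for large $d$.

This completes the proof. ∎

**Corollary 4.8.** *If $h$ is $\gamma$-admissible, then some spanning tree with class vector $h$ has depth at most $C(\gamma,1)D$. In particular, $\mathcal H_{\rm cMAD}\le4C(\gamma,1)\mathcal H_{\rm MAD}$.*

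*Proof.* Take $X$ to be one node, so that (7) is (5). Then use (3). ∎

### 4.4 Two Classes of Circulant Graphs

To sharpen the constant, we choose $X$ according to the shape of the graph. In this subsection we consider sequences of $\gamma$-admissible instances with $\gamma$ fixed and $D\to\infty$, so that $\nu\to\infty$. We call a sequence *wide* if $\nu/D\to\infty$, and *narrow* if $\nu=O(D)$.

#### 4.4.1 Wide Graphs

In a wide graph, the essential part of a MAD tree can be reproduced with a negligible share of the capacity.

**Lemma 4.9.** *Along a wide sequence, $\mathcal H_{\rm cMAD}\le\mathcal H_{\rm MAD}+o(D)$.*

*Proof.* Fix $0<\eta<1/4$, and let $r=\lfloor\eta D\rfloor$. We first show that $|B(r)|/(dD)\to\infty$. Otherwise $|B(r)|=O(dD)$ along a subsequence. By (1), $W=B(\lfloor r/2\rfloor)$ then satisfies $|W+W|=O(|W|)$. A sum of boundedly many copies of $W$ is all of $\mathbb Z_n$. Plünnecke's inequality gives $n=O(dD)$, a contradiction.

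Root a MAD tree at a centroid $o$, so that its fractions $w_e$ are at most $1/2$. Put $w_e=0$ on the other edges of $\mathcal G$. Give each edge the length $\lambda_e=1-2w_e+\eta\in[\eta,2]$, and let $f(x)$ be the resulting distance from $x$ to $o$.

Choose a maximal set of nodes whose pairwise unweighted distances exceed $2r$. It has at most $n/|B(r)|$ elements. Let $X$ be the union of their paths to $o$ in a shortest-path tree for $\lambda$. Each path has at most $2D/\eta$ edges, so $|X|=o(\nu)$. Every node is within distance $2r$ of $X$.

Eventually (7) holds with $\gamma/2$ in place of $\gamma$. Let $T$ be the extension from Theorem 4.7. Its constant $C_0=C(\gamma/2,1)$ does not depend on $\eta$. The path in $T$ from a node $x$ to $o$ reaches some $x'\in X$ after at most $2C_0r$ edges. Its $\lambda$-length is therefore at most $4C_0r+f(x')\le f(x)+8C_0r$.

Let $w'_e$ be the fractions for $T$ rooted at $o$, again zero outside the tree. Averaging over $x$ gives

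$$\sum_e\lambda_ew'_e\le\frac1n\sum_xf(x)+8C_0r\le\sum_e\lambda_ew_e+8C_0r .$$

Since $w'(1-w')\le w^2+(1-2w)w'$ for all real $w$ and $w'$,

$$2\mathcal H^*(T)\le\sum_e\big(w_e^2+\lambda_ew_e\big)+8C_0r\le2(1+2\eta)\mathcal H_{\rm MAD}+8C_0\eta D .$$

The result follows from (3), as $\eta$ is arbitrary. ∎

#### 4.4.2 Narrow Graphs

A narrow graph resembles a cycle. Related results for vertex-transitive graphs appear in [11]. The version we need follows from a standard large Fourier coefficient argument (see [7]).

**Lemma 4.10.** *Along a narrow sequence there are, eventually, surjections $\varphi:\mathbb Z_n\to\mathbb Z_m$ with kernel $F$ and largest speed $\sigma\ge1$ such that*

$$\sigma|F|=O(d),\qquad \operatorname{dist}(0,x)\le|\varphi(x)|/\sigma+O(1)\quad\text{for all }x.\tag{12}$$

*In particular, $m/\sigma=n/(\sigma|F|)=\Omega(D)$.*

*Proof.* Choose an integer $r\in[D/8,D/4]$ with $|B(r+1)\setminus B(r)|=O(n/D)$, and put $W=B(r)$. By (1), $|W|=\Omega(n)$. For a character $\chi$, write $\widehat W(\chi)=\sum_{y\in W}\chi(y)$. Some $x$ lies outside $W+W+W=B(3r)$, so

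$$\sum_\chi\widehat W(\chi)^3\,\overline{\chi(x)}=0 .$$

By Parseval's identity, some nontrivial $\chi$ has $|\widehat W(\chi)|\ge|W|^2/n=\Omega(n)$. For each $s\in S$,

$$|1-\chi(s)|\,|\widehat W(\chi)|\le2|(W+s)\setminus W|=O(n/D).$$

Thus $\chi(s_\ell)=e^{2\pi i\theta_\ell}$ for rational numbers $\theta_\ell=O(1/D)$, not all zero.

Write $\theta_\ell=\theta u_\ell$, where $\theta>0$ and the integers $u_\ell$ have greatest common divisor one. Let $\widetilde\Gamma\subseteq\mathbb Z\times\mathbb Z_n$ be generated by the pairs $(u_\ell,s_\ell)$. It projects onto both factors, and it meets $\mathbb Z\times\{0\}$ in $m\mathbb Z\times\{0\}$ for some $m\ge1$. Hence

$$\widetilde\Gamma=\{(t,x):t\equiv\varphi(x)\bmod m\}$$

for a surjection $\varphi$. Every $(t,x)\in\widetilde\Gamma$ satisfies $\chi(x)=e^{2\pi i\theta t}$, so $m\theta$ is a positive integer. Therefore $|u_\ell|/m\le|\theta_\ell|=O(1/D)$. The speeds are thus $|u_\ell|$, and $\sigma|F|=\sigma n/m=O(n/D)=O(d)$.

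Let $(\sigma,s)$ be one of the pairs $\pm(u_\ell,s_\ell)$. The quotient of $\widetilde\Gamma$ by this element has order $\sigma|F|=O(d)$. At most three of the $2d+1$ elements $0,\pm(u_\ell,s_\ell)$ have the same image in it. By (1), its Cayley graph has diameter $O(1)$. Every $(t,x)\in\widetilde\Gamma$ is therefore the sum of a multiple $j(\sigma,s)$ and $O(1)$ generators. Comparing first coordinates gives $|j|\le|t|/\sigma+O(1)$. ∎

**Lemma 4.11.** *Along a narrow sequence, if $\varphi$ satisfies (12), then $\mathcal H_{\rm cMAD}\le\Lambda_\varphi(h)+o(D)$.*

*Proof.* Fix $0<\tau<1$. By convexity and Lemma 4.5,

$$\Lambda_\varphi(h^\tau)\le(1-\tau)\Lambda_\varphi(h)+\tau\Lambda_\varphi(h^1)\le\Lambda_\varphi(h)+O(\tau D),\tag{13}$$

with a constant independent of $\tau$.

The greedy solution for $h^\tau$ divides $[0,m-1]$ into $O(1)$ intervals. Start at node $0$ and take these intervals from left to right. For an interval of length $L$ and class $\ell$, make $\lfloor L/\sigma_\ell\rfloor$ steps of that class, each increasing $\varphi$ by $\sigma_\ell$. The positions increase strictly within $[0,m-1]$ and end at $m-O(\sigma)$. We obtain a path $X$ whose nodes lie in distinct cosets of $F$, with $c(X)\le h^\tau$ and $|X|=O(\nu)$. By (12), every node is within distance $O(1)$ of $X$.

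We verify (7) with $\tau\gamma/8$ in place of $\gamma$. Let $K$ be nonempty and proper, and put $J=K^c$.

- Suppose $\Gamma_J\subseteq F$. Then $\mu_K(X)=n/|\Gamma_J|-|X|$, and $X$ has $|X|-1$ edges. So (5) gives $a(K)-\mu_K(X)\ge\gamma|K|\nu$.
- Otherwise, $\varphi(\Gamma_J)$ contains an element of absolute value at least $m/3$. The components of $\mathcal G_J$ then have diameter $\Omega(D)$, and (1) gives $|\Gamma_J|=\Omega(|J|D)$. Since $|J||K|\ge d/2$, we get $\mu_K(X)=O(|K|\nu/D)$ uniformly in $K$. On the other hand, $a(K)\ge\tau\gamma|K|\nu/4$.

Theorem 4.7 now gives a tree $T$ with class vector $h$ in which every node is within distance $O_\tau(1)$ of $X$. The edges outside $X$ contribute $O_\tau(1)$ to (2).

Consider an edge of $X$ starting at position $t$. The nodes on its two sides have $\varphi$-values within $O_\tau(\sigma)=o(m)$ of $[0,t]$ and of $[t,m]$, respectively. All fibers of $\varphi$ have equal size, so the two sides contain fractions $t/m+o(1)$ and $1-t/m+o(1)$ of the nodes.

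This edge corresponds to a subinterval of length $\sigma_\ell$ in the greedy solution, located within $O(\sigma)$ of $t$. The contributions of the edge to (2) and of the subinterval to (6) therefore differ by $o(1)$, uniformly. There are $O(D)$ such edges, and the parts of the intervals lost in rounding contribute $O(1)$ to (6). Hence $\mathcal H^*(T)=\Lambda_\varphi(h^\tau)+o(D)$. Combine this with (13) and let $\tau\to0$. ∎

### 4.5 Optimality of the Rotation Algorithm

We can now answer the question of Section 3.

**Theorem 4.12.** *For $0<\gamma\le1$ and $\varepsilon>0$ there is a constant $C$, depending only on $\gamma$ and $\varepsilon$, with the following property. For every connected circulant graph of degree $2d\ge4$, every $\gamma$-admissible $h$ and every $k=\alpha n$,*

$$\Phi(h)\ \le\ \frac{\mathrm{OPT}}k\ \le\ \mathcal H_{\rm cMAD}\ \le\ (1+\varepsilon)\Phi(h)+C .$$

*In particular, the approximation ratio of the rotation algorithm is at most $1+\varepsilon+8C/D$.*

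*Proof.* The first inequality is Theorem 4.4. The second holds because the algorithm returns a feasible solution.

If the third fails for every $C$, there is a sequence of instances with $\mathcal H_{\rm cMAD}-(1+\varepsilon)\Phi(h)\to\infty$. Corollary 4.8 forces $D\to\infty$. Pass to a subsequence that is wide or narrow. Lemmas 4.9–4.11 give $\mathcal H_{\rm cMAD}\le\Phi(h)+o(D)$. This is a contradiction, since $\Phi(h)\ge D/8$. The same lower bound gives the stated ratio. ∎

For balanced capacities, the linear programs are not needed.

**Corollary 4.13.** *For $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, such that every connected circulant graph of degree $2d\ge4$ and every balanced $h$ satisfy*

$$\mathcal H_{\rm cMAD}\le(1+\varepsilon)\mathcal H_{\rm MAD}+C .$$

*Proof.* By Lemma 4.3 and the preceding argument, it suffices to show that $\Lambda_\varphi(h)\le\mathcal H_{\rm MAD}+o(D)$ along a narrow sequence, with $\varphi$ as in (12).

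Let $t$ classes have the largest speed $\sigma$. Counting $S\cup\{0\}$ by fibers of $\varphi$ gives $2d+1\le(2\sigma-1)|F|+2t$. Hence

$$d\le\sigma|F|+t-1\le t\sigma|F| .$$

The fastest classes can therefore cover a length $t\sigma(\nu-1)\ge m(1-1/\nu)$. The greedy solution uses slower classes only near the ends of $[0,m-1]$, where $\omega_i=o(1)$. By Lemma 4.5,

$$\Lambda_\varphi(h)\le\frac1{2\sigma}\sum_i\omega_i+o(D).$$

Every value of $\Lambda_\varphi$ is at least $\frac1{2\sigma}\sum_i\omega_i$. By Theorem 4.4, so is $\mathcal H_{\rm MAD}$. ∎

## 5 Examples

The numerical study in [1] bounds the optimality gap by $\Delta=1-\mathcal H_{\rm MAD}/\mathcal H_{\rm cMAD}$. By Corollary 4.13, $\Delta\to0$ for balanced $h$ as the diameter grows. Our first example shows that, for other capacities, $\Delta$ can stay positive while the true relative gap vanishes.

**Example 5.1.** Let $n$ be odd, $S=\{\pm1,\pm2\}$, and $h_2=\beta n+O(1)$ for a fixed $0<\beta\le1/2$. These instances are eventually admissible with a fixed $\gamma$, and the identity map satisfies (12). The greedy solution covers the middle fraction $2\beta$ at speed two and the rest at speed one. Integrating $u(1-u)$ and applying Theorem 4.4 and Lemma 4.11, we find that both $\mathrm{OPT}/k$ and $\mathcal H_{\rm cMAD}$ equal

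$$\Big(\frac1{12}-\frac\beta8+\frac{\beta^3}6\Big)n+o(n).$$

The balanced case $\beta=1/2$ gives $\mathcal H_{\rm MAD}=n/24+o(n)$. For $\beta=1/4$, therefore, $\Delta\to5/21$, although the algorithm is asymptotically optimal.

Our second example shows that different trees can strictly beat the rotations of one tree. Its vector $h$ is feasible, but it has entries equal to one and so lies outside Definition 4.2.

**Example 5.2.** Take the complete graph on $\mathbb Z_{13}$, with $s_\ell=\ell$, $h=(3,1,1,2,3,2)$ and $\alpha=2$. Start from the star centered at $0$. Reattaching the nodes $\pm2$ to node $3$ gives class vector $(3,0,2,2,3,2)$. Reattaching $\pm3$ to node $2$ instead gives $(3,2,0,2,3,2)$. These vectors have mean $h$, so the 26 translates form a feasible solution. In each tree, the pairwise distances sum to $162$.

No tree with class vector $h$ does as well. An edge that cuts off one, two, three, or between four and six nodes contributes $12$, $22$, $30$, or at least $36$ to the distance sum. A sum of at most $162$ thus allows at most one non-pendant edge, cutting off at most three nodes.

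The vector $h$ allows degree at most $\sum_\ell\min\{h_\ell,2\}=10$. So the tree has a center of degree ten, which we may take to be $0$. The two nodes not adjacent to it are one of $\pm2$ and one of $\pm3$, and they are joined to a common node by classes $1$ and $5$. Their difference would lie in both $\{\pm1,\pm5\}$ and $\{\pm4,\pm6\}$, which is impossible modulo $13$.

## 6 Conclusion

We have compared the rotations of one cMAD tree with arbitrary tree packings on connected circulant networks of even degree at least four. For $\gamma$-admissible capacities with $\gamma$ fixed, the approximation ratio is bounded independently of size and degree, and it tends to one with the diameter. In this range the optimum is governed asymptotically by two obstructions: the MAD bound, and a shortage of fast edges along a cyclic quotient. For balanced capacities, only the first remains.

The constants are not explicit, and the guarantee concerns an exact cMAD tree, not the time needed to find it. Whether the ratio is bounded for every feasible $h$ remains open.
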